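# What Can Several Checkpoints Identify? A Sharp Threshold for Recovering the Joint Linear Model up to Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-free model merging sees only the pretrained weights and the expert checkpoints. Recent work shows that, in linear regression, one checkpoint does not reveal the relative importance of the input directions it updates. We show that several checkpoints can resolve this ambiguity. For linear regression trained by full-batch gradient descent with nonoscillatory steps, an update that is optimal for every task satisfies linear equations whose coefficients are the task vectors. Assuming that such an update exists and that the inputs are generic and span the input space, we determine exactly when these equations fix it up to one scalar. If the update and the covariances have full column rank, three experts are necessary and sufficient, even after one step each. Below the threshold, every checkpoint-only rule fails on almost every instance. For conflicting tasks, we give a convex merge that, with one tuned coefficient, comes within a dimension-free factor of the excess loss of any fixed comparator of sufficiently large stable rank. This holds with high probability for $O(n/r)$ well-conditioned experts whose inputs span random $r$-dimensional subspaces of $\mathbb R^n$, when $r$ is at least logarithmic.

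## 1 Introduction

Model merging is a substitute for joint training. When several experts have been fine-tuned from one pretrained model and their data are gone, one would like to compute from their weights the model that training on all the data would have produced.

Many methods pursue this goal through response matching, which asks the merged layer to imitate each expert on that expert's inputs. The objective depends on input covariances, and data-free methods replace them with functions of the task vectors. Anonymous (2027) showed a limit to this substitution. In linear regression with an unknown label map, every normalized positive-definite covariance on the updated directions is consistent with the checkpoint. Their method, Invariant Task-Core Fusion (ITCF), therefore weights the retained directions of each expert equally.

That limit concerns one checkpoint, but a merging rule receives many. *Can a collection of checkpoints determine the jointly trained model when no single checkpoint determines its own task?*

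We answer this question in the same linear model. If an update $A$ is optimal for all tasks, gradient descent returns task vectors $\Delta_i=AP_i$, where each $P_i$ is unknown but symmetric. Hence

$$\Delta_iA^\top=A\Delta_i^\top\qquad\text{for every }i.$$

We call this identity *reciprocity*. It is linear in $A$ and involves no covariance, step size or stopping time. Apart from positivity inequalities, it is everything the checkpoints say about $A$.

The main difficulty is to decide *when reciprocity leaves only the multiples of $A$*. Counting equations can give the wrong answer, because the equations of different experts can be dependent for all inputs. We prove that a simple covering condition is the only additional requirement.

Our contributions, all for linear regression, are:

- **An exact threshold.** For tasks with a common optimum, full-batch nonoscillatory training and generic spanning inputs, we give a necessary and sufficient condition for recovering that optimum up to scale. It covers all input dimensions $n\ge2$ and all ranks (Theorem 2).
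- **A rule that attains it.** In that setting, one eigenvector computation finds the optimum up to scale, however briefly the experts were trained. It also finds the eigenspaces and eigenvalue order of every covariance whose rank equals that of its task vector (Corollary 1).
- **A guarantee under conflict.** For enough well-conditioned experts on random subspaces, a convex merge with one tuned coefficient competes with any fixed comparator of large stable rank. No common optimum is assumed, and the covariances within the subspaces may be adversarial (Theorem 3).

## 2 Related Work

**Response matching and covariance proxies.** Task Arithmetic adds task vectors and tunes one coefficient (Ilharco et al., 2023). RegMean matches expert responses using measured covariances (Jin et al., 2023). WUDI, ACE-Merging and ACTMat use proxies built from task vectors, justified under approximations of the training dynamics (Cheng et al., 2025; Xu et al., 2026; Abdel Hameed et al., 2026). These methods aim to reproduce the experts. Our target is the joint optimum, which RegMean can miss even with exact covariances (Section 5).

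**Information limits.** The closest work is Anonymous (2027), whose training model and untruncated task cores we use. Their Lemma 1 contains a symmetry condition for one gradient step with a *known* label map. We treat the label map as the unknown and intersect such conditions across experts. Wang et al. (2026) study a different limit, on reconstructing a reference run from checkpoints of one trajectory.

**Matrix equations and blind calibration.** Positive-semidefinite solvability of $AP=\Delta$ is classical (Khatri & Mitra, 1976), and Theorem 1 is a short adaptation of it. Ten Berge & Stegeman (2006) study when the square slices of an array can be made symmetric simultaneously. When every expert has rank one, our problem is blind gain calibration (Balzano & Nowak, 2007), whose generic threshold is due to Li et al. (2016). Theorem 2 allows an unknown symmetric matrix for each expert in place of a scalar gain. Our estimators borrow two devices from that literature: optimizing over inverse gains (Gribonval et al., 2012) and taking a smallest singular vector (Ling & Strohmer, 2018).

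## 3 What Can Several Checkpoints Identify?

### 3.1 The joint recovery problem

Weights lie in $\mathbb R^{m\times n}$ with $n\ge2$. Task $i\in\{1,\dots,K\}$ has input second moment $H_i\succeq0$ and a least-squares solution $W_0+A_i$. The total excess squared error of a merged update $M$ is

$$\mathcal L(M)=\sum_i\|(M-A_i)H_i^{1/2}\|_F^2. \tag{1}$$

Joint training minimizes $\mathcal L$. Full-batch gradient descent (GD) from $W_0$ on half the squared error of task $i$ gives

$$\Delta_i=A_i\,p_i(H_i),\qquad p_i(\lambda)=1-\prod_t(1-\eta_{i,t}\lambda). \tag{2}$$

We allow any *admissible filter* $p_i$, meaning a real-analytic bijection $[0,\bar\lambda_i)\to[0,1)$ with positive derivative. The second moment is *admissible* if $H_i\prec\bar\lambda_iI$. This covers GD in the nonoscillatory range $\eta_{i,t}H_i\prec I$, gradient flow stopped at a positive time, and ridge regression toward $W_0$. Filters may differ between experts, and our rules do not need to know them.

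The tasks are *compatible* if $\mathcal L(A)=0$ for some $A$. We may then take every $A_i=A$. Compatibility is assumed through Section 4.1 and dropped in Sections 4.2 and 4.3.

### 3.2 Reciprocity and the identified set

Let $\mathfrak I$ be the set of matrices $B$ for which some admissible $H_1',\dots,H_K'$ satisfy $Bp_i(H_i')=\Delta_i$ for all $i$. These are the common optima that could have produced the checkpoints. Define the *reciprocity space*

$$\mathcal K=\{B\in\mathbb R^{m\times n}:\ \Delta_iB^\top=B\Delta_i^\top\ \text{ for all }i\}. \tag{3}$$

**Theorem 1 (Joint identified set).** *For compatible admissible tasks,*

$$\mathfrak I=\{B\in\mathcal K:\ \Delta_i(B-\Delta_i)^\top\text{ is positive definite on }\operatorname{col}\Delta_i\text{ for all }i\}.$$

*In particular, $\mathfrak I$ is a convex, relatively open subset of $\mathcal K$ containing $A$. It does not depend on the filters.*

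Appendix A.1 gives the proof. The remaining ambiguity thus has dimension exactly $\dim\mathcal K$. One scalar is always lost, since a larger update learned more slowly can leave the same checkpoints.

### 3.3 The identification threshold

Write $H_i=Z_iZ_i^\top$ with $Z_i\in\mathbb R^{n\times\rho_i}$. The columns of $Z_i$ can be read as the rescaled training inputs of task $i$. "Almost every input" refers to Lebesgue measure on the admissible $(Z_1,\dots,Z_K)$.

**Theorem 2 (Sharp identification threshold).** *Consider compatible tasks with fixed admissible filters and a common optimum $A$ of rank $a\ge1$. Fix $\rho_i\ge1$ with $\sum_i\rho_i\ge n$, and put*

$$r_i=\min(\rho_i,a),\qquad d_i=ar_i-\binom{r_i+1}{2}.$$

*Consider the conditions*

$$\sum_ir_i-\max_ir_i\ \ge\ n, \tag{4}$$

$$\sum_id_i\ \ge\ an-1. \tag{5}$$

***(a) Recovery.*** *If (4) holds, then for every $A$ of rank $a$ and almost every input,*

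$$\dim\mathcal K=\max\Big\{1,\ an-\sum_id_i\Big\}. \tag{6}$$

*If (5) also holds, then $\mathcal K=\operatorname{span}\{A\}$.*

***(b) Impossibility.*** *Suppose that (4) or (5) fails. Fix any Borel rule mapping checkpoints to an update $M$. The rule may depend on $a$, the $\rho_i$ and the filters. For almost every pair consisting of a rank-$a$ matrix $A$ and an input, no scalar $t$ gives $\mathcal L(tM)=0$.*

Generically $r_i=\operatorname{rank}\Delta_i$. Condition (4) says that the task cores $\operatorname{row}\Delta_i$ still span the input space after any one expert is removed. Condition (5) counts equations, of which expert $i$ supplies $d_i$. With equal ranks $r$ and $a\ge2$, the exact number of experts required is

$$K^\star=\max\left\{\Big\lceil\frac nr\Big\rceil+1,\ \left\lceil\frac{an-1}{ar-r(r+1)/2}\right\rceil\right\}. \tag{7}$$

Appendix B proves the theorem. It classifies a competing solution $B$ by the rank drops of $B-\lambda A$. Larger rank drops make reciprocity easier to satisfy, but leave fewer choices of $B$. A concavity argument balances these effects when $\sum_ir_i\ge n+a$, and a duality reduces the remaining cases to that range.

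## 4 Fusion Guided by Reciprocity

### 4.1 Exact recovery and the remaining scalar

*Reciprocal fusion* returns a matrix $\widehat B$ of unit Frobenius norm minimizing

$$\mathcal R(B)=\sum_i\|\Delta_iB^\top-B\Delta_i^\top\|_F^2=2\Big\langle B,\ \sum_i\big(B\Delta_i^\top\Delta_i-\Delta_iB^\top\Delta_i\big)\Big\rangle. \tag{8}$$

This is a symmetric eigenvector problem. When $\mathcal K=\operatorname{span}\{A\}$, a multiple of $\widehat B$ is the joint optimum, so only the usual merge coefficient remains.

A conservative coefficient can be computed from the checkpoints as well. Put

$$\Gamma_i(B)=\Delta_i^\top(\Delta_iB^\top)^\dagger\Delta_i .$$

Choose the sign of $\widehat B$ so that $\sum_i\langle\Delta_i,\widehat B\rangle>0$, and set $M_{\rm rec}=\max_i\|\Gamma_i(\widehat B)\|_2\,\widehat B$.

**Corollary 1 (Coefficient-free merge and covariance recovery).** *Suppose that the tasks are compatible and admissible, and that $\mathcal K=\operatorname{span}\{A\}$. Let $\theta=\max_i\|\Gamma_i(A)\|_2\in(0,1)$. Then*

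$$\mathfrak I=\{\alpha A:\alpha>\theta\},\qquad M_{\rm rec}=\theta A,\qquad \mathcal L(M_{\rm rec})=(1-\theta)^2\mathcal L(0).$$

*For every $i$ with $\operatorname{rank}\Delta_i=\operatorname{rank}H_i$, we have $\Gamma_i(M_{\rm rec})=p_i(H_i)/\theta$. If that expert used GD, then*

$$1-\theta\le\exp\Big(-\|H_i\|_2\sum_t\eta_{i,t}\Big). \tag{9}$$

The rank condition holds generically when $\rho_i\le a$, and always when $a=n$. Since $p_i$ is increasing, the checkpoints then reveal the eigenspaces of $H_i$ and their order of importance. After one GD step they reveal $H_i/\operatorname{tr}H_i$ exactly.

Only the largest eigenvalue enters (9). If one such expert has nearly converged along one direction, the merged model has nearly converged along all directions on all tasks.

### 4.2 Stability under task conflict

Now let the $A_i$ be arbitrary. For a comparator $A\ne0$, let $\mathcal R_A$ be (8) with $Ap_i(H_i)$ in place of $\Delta_i$, and define

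$$\gamma_A=\min\{\mathcal R_A(B):\ \|B\|_F=1,\ \langle A,B\rangle=0\}.$$

Under (4) and (5), Theorem 2 gives $\gamma_A>0$ for almost every input.

**Proposition 1 (Stability at the threshold).** *Suppose that $\gamma_A>0$ and $p_i(H_i)^2\preceq\beta H_i$ for all $i$. For all $A_1,\dots,A_K$,*

$$\min_t\mathcal L(t\widehat B)\le\left(1+4\|A\|_F\sqrt{\frac{\beta\,\|\sum_iH_i\|_2}{\gamma_A}}\right)^2\mathcal L(A).$$

For admissible GD one may take $\beta=\max_i\sum_t\eta_{i,t}$. Appendix A.3 proves Corollary 1 and Proposition 1. The factor here depends on the instance. We next obtain one that depends only on conditioning.

### 4.3 Completed core matching

Let $Q_i\in\mathbb R^{n\times r}$ be an orthonormal basis of $S_i=\operatorname{row}\Delta_i$. An expert that stopped early has made only part of its intended update, so we let the merge complete it:

$$\min_{M,\ X_1,\dots,X_K\in\mathcal X}\ \sum_i\|MQ_i-\Delta_iQ_iX_i\|_F^2. \tag{10}$$

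Here $\mathcal X$ is a compact convex set of $r\times r$ matrices, so (10) is convex. Fixing $X_i=I$ gives the untruncated core-matching objective of ITCF, up to a factor $r$.

Call an instance *$\kappa$-conditioned* if the following hold.

1. Each $H_i$ has range $S_i$ and nonzero eigenvalues in $[1/\kappa,1]$.
2. For some $\sigma>0$, all members of $\mathcal X$ have their singular values in $[\sigma,\kappa\sigma]$.
3. For each $i$, some $X_i^\star\in\mathcal X$ satisfies $\Delta_iQ_iX_i^\star=A_iQ_i$.

Suppose that each $A_i$ is injective on the range of $H_i$. For admissible filters that are at least $1/\kappa$ on the nonzero spectrum, conditions 2 and 3 hold with $\mathcal X=\{X=X^\top:I\preceq X\preceq\kappa I\}$. Appendix C.3 gives a choice for minibatch SGD.

**Theorem 3 (Dimension-free oracle inequality).** *There is an absolute constant $C$ with the following property. Fix $A\ne0$ and $\delta\in(0,1/2)$, put $\ell=\log(nK/\delta)$, and assume*

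$$\frac{\|A\|_F^2}{\|A\|_2^2}\ge C(r+\ell),\qquad K\ge C\,\frac nr\Big(1+\frac\ell r\Big). \tag{11}$$

*Draw $S_1,\dots,S_K$ independently and uniformly among $r$-dimensional subspaces. With probability at least $1-\delta$, for every $\kappa\ge1$ and every $\kappa$-conditioned instance on these subspaces, every minimizer $\widehat M$ of (10) satisfies*

$$\min_t\mathcal L(t\widehat M)\le49\,\kappa^5\,\mathcal L(A). \tag{12}$$

The comparator $A$ is fixed before the subspaces are drawn. The covariances, label maps and training runs may be chosen afterward. If $A$ solves all tasks, recovery is exact up to scale. For $r\ge\ell$, the required number of experts is within a constant factor of (7). Appendix C gives the proof.

## 5 Worked Examples

**A three-expert example.** Take $A=I_2$ and one GD step of size one, so that $\Delta_i=H_i$, with

$$H_1=\frac18\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad H_2=\frac18\begin{bmatrix}6&0\\0&1\end{bmatrix},\qquad H_3=\frac18\begin{bmatrix}4&1\\1&1\end{bmatrix}.$$

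Reciprocity reads $b_{12}=4b_{21}$, $b_{12}=6b_{21}$ and $b_{11}+b_{12}=4b_{21}+b_{22}$. Its solutions are the multiples of $I_2$. RegMean with the true covariances instead returns

$$\Big(\sum_i\Delta_iH_i\Big)\Big(\sum_iH_i\Big)^{-1}=\frac1{328}\begin{bmatrix}202&1\\11&51\end{bmatrix}.$$

No multiple of this matrix, or of $\sum_i\Delta_i$, has zero loss. Both inherit the experts' slow progress on the second coordinate.

**Size of the threshold.** Table 1 evaluates (7). With $a=r=n$, the ambiguity has dimension $n(n+1)/2$ for one expert, $n$ for two, and $1$ for three.

Table 1: **Exact number of experts for $n=768$.**

| Rank $a$ of the optimum | Core rank $r$ | $K^\star$ |
|---|---|---|
| 768 | 768 | 3 |
| 768 | 64 | 13 |
| 768 | 12 | 65 |
| 768 | 1 | 769 |
| 10 | 10 | 171 |

## 6 Conclusion

For compatible linear tasks with generic spanning inputs, the single-checkpoint information boundary disappears, apart from one scalar, exactly when (4) and (5) hold. Overlap between task cores then identifies the joint optimum. On enough random, well-conditioned cores, it also yields a dimension-free guarantee for conflicting tasks against fixed comparators of large stable rank. These results concern a linear map trained with squared error. We have not established them for end-to-end nonlinear fine-tuning or for Adam, and we report no experiments.

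## A Proofs for Reciprocity and Reciprocal Fusion

### A.1 Proof of Theorem 1

We treat one expert and omit its index. The map $H\mapsto p(H)$ is a rank-preserving homeomorphism from the admissible second moments onto $\{P:0\preceq P\prec I\}$. We must therefore decide when $BP=\Delta$ has a solution in this set.

If it does, then $\Delta B^\top=BPB^\top$ is symmetric and

$$\Delta(B-\Delta)^\top=B(P-P^2)B^\top .$$

For nonzero $w\in\operatorname{col}\Delta$ we have $PB^\top w=\Delta^\top w\ne0$. The matrix $P-P^2\succeq0$ has the same kernel as $P$, so the quadratic form is positive at $w$.

Conversely, suppose that $G=\Delta B^\top$ is symmetric and $G\succ\Delta\Delta^\top$ on $\operatorname{col}\Delta$. Then $G\succeq0$ and $\operatorname{col}G=\operatorname{col}\Delta$. The matrix $\Gamma(B)=\Delta^\top G^\dagger\Delta$ is positive semidefinite, and $B\Gamma(B)=GG^\dagger\Delta=\Delta$. Its nonzero eigenvalues are those of $G^{\dagger/2}\Delta\Delta^\top G^{\dagger/2}$, which are below one. Thus $P=\Gamma(B)$ is a solution. □

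### A.2 Nearby tasks with the same checkpoints

Put $\mathcal K_A=\{B\in\mathcal K:\operatorname{col}B\subseteq\operatorname{col}A\}$.

**Lemma A.1.** *For $B\in\mathcal K_A$ close to $A$, there are admissible $H_i(B)$ such that $Bp_i(H_i(B))=\Delta_i$, $\operatorname{rank}H_i(B)\le\operatorname{rank}H_i$, and $H_i(B)\to H_i$ as $B\to A$. Moreover, $\Gamma_i(A)=p_i(H_i)$ whenever $\operatorname{rank}\Delta_i=\operatorname{rank}H_i$.*

*Proof.* Omit $i$ and put $P=p(H)$. Then $\Gamma(A)=P^{1/2}\Pi P^{1/2}$, where $\Pi$ is the orthogonal projector onto $\operatorname{col}(P^{1/2}A^\top)$. Hence $R=P-\Gamma(A)$ is positive semidefinite, has rank $\operatorname{rank}P-\operatorname{rank}\Delta$, and satisfies $AR=0$. This proves the last claim.

A matrix $B\in\mathcal K_A$ near $A$ has rank $a$ and lies in $\mathfrak I$. Both $\Gamma(B)$ and the orthogonal projector $E_B$ onto $\ker B$ are therefore continuous in $B$. Set

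$$P(B)=\Gamma(B)+E_BRE_B .$$

Then $P(B)\succeq0$, $BP(B)=\Delta$, $\operatorname{rank}P(B)\le\operatorname{rank}P$, and $P(B)\to P\prec I$. Take $H(B)=p^{-1}(P(B))$. □

### A.3 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Some $\Delta_i$ is nonzero, since otherwise $\mathcal K=\mathbb R^{m\times n}$. By Appendix A.1, $\alpha A\in\mathfrak I$ exactly when $\alpha>0$ and $\|\Gamma_i(\alpha A)\|_2<1$ for all $i$. Since $\Gamma_i(\alpha A)=\Gamma_i(A)/\alpha$, this means $\alpha>\theta$. In particular $0<\theta<1$.

The sign convention gives $\widehat B=A/\|A\|_F$, so $M_{\rm rec}=\theta A$. The loss identity follows from (1). Under the rank condition, Lemma A.1 gives $\Gamma_i(M_{\rm rec})=p_i(H_i)/\theta$ and $\theta\ge p_i(\|H_i\|_2)$. Applying $1-x\le e^{-x}$ in (2) gives (9). □

*Proof of Proposition 1.* Put $\varepsilon^2=\sum_i\|(A_i-A)p_i(H_i)\|_F^2\le\beta\mathcal L(A)$. For $\|B\|_F=1$, the triangle inequality gives $|\mathcal R(B)^{1/2}-\mathcal R_A(B)^{1/2}|\le2\varepsilon$.

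Let $\psi$ be the angle between $\widehat B$ and $A$. The nonnegative quadratic form $\mathcal R_A$ vanishes at $A$, so

$$\sqrt{\gamma_A}\sin\psi\le\mathcal R_A(\widehat B)^{1/2}\le\mathcal R(\widehat B)^{1/2}+2\varepsilon\le\mathcal R(A/\|A\|_F)^{1/2}+2\varepsilon\le4\varepsilon .$$

Some $t$ has $\|t\widehat B-A\|_F=\|A\|_F\sin\psi$. The claim follows from

$$\mathcal L(t\widehat B)^{1/2}\le\mathcal L(A)^{1/2}+\Big\|\sum_iH_i\Big\|_2^{1/2}\|t\widehat B-A\|_F .\qquad\square$$

## B Proof of the Identification Threshold

### B.1 Notation and a linear reformulation

Write

$$N=\sum_ir_i,\qquad c=N-n,\qquad h=n-a,$$

and let $\nu$ be the right side of (6). Equivalently,

$$\nu=\max\Big\{1,\ \sum_i\binom{r_i+1}2-ac\Big\}, \tag{13}$$

which is symmetric in $a$ and $c$. Condition (4) says $c\ge\max_ir_i$.

In Appendices B.1–B.4, $A$ is an $a\times n$ matrix of rank $a$, we have $1\le r_i\le a$, and $n=1$ is allowed. Let

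$$\mathcal P_i=\{P\succeq0:\ \operatorname{rank}P=\operatorname{rank}AP=r_i\},\qquad\mathcal P=\prod_i\mathcal P_i .$$

Each $\mathcal P_i$ is a semialgebraic manifold of dimension $nr_i-\binom{r_i}2$. For $\mathbf P\in\mathcal P$, let $\mathcal K(\mathbf P)$ be (3) with $\Delta_i=AP_i$.

We use three standard facts about a semialgebraic map $f:E\to F$ (Bochnak et al., 1998, Sections 2.8 and 9.3).

- The image satisfies $\dim f(E)\le\dim E$.
- If all fibers have dimension at most $d$, then $\dim E\le\dim F+d$.
- For $d\ge0$, the points whose fiber has dimension at least $d$ form a semialgebraic set of dimension at most $\dim E-d$.

**Lemma B.1.** *Let $P=ZZ^\top$, and suppose that $Y=AZ$ has full column rank. Then $APB^\top$ is symmetric if and only if $BZ=YX$ for a symmetric $X$. This $X$ is unique.*

*Proof.* Symmetry means $Y(BZ)^\top=(BZ)Y^\top$. Multiplying on the right by $Y(Y^\top Y)^{-1}$ gives $BZ=YX$ for some $X$. Substituting back gives $Y(X^\top-X)Y^\top=0$, so $X$ is symmetric. The converse and uniqueness are immediate. □

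### B.2 Competitors of a given type

For $B\in\mathbb R^{a\times n}$ and real $\lambda$, put

$$W_\lambda=\ker(B-\lambda A)^\top,\qquad e(\lambda)=\dim W_\lambda .$$

Then $\dim\ker(B-\lambda A)=h+e(\lambda)$.

The spaces $W_\lambda$ are independent. Indeed, suppose that $\sum_\lambda w_\lambda=0$ with $w_\lambda\in W_\lambda$. Applying $B^\top$ and using injectivity of $A^\top$ gives $\sum_\lambda\lambda w_\lambda=0$. Repeating this gives $\sum_\lambda\lambda^jw_\lambda=0$ for all $j$, so every $w_\lambda=0$. Consequently $\sum_\lambda e(\lambda)\le a$.

Call $\lambda$ *special* if $e(\lambda)\ge2$. The *type* of $B$ is the partition $\mathbf e=(e_1,\dots,e_k)$ of $a$ consisting of the special multiplicities, padded with $u$ parts equal to one. Let $\mathcal B_{\mathbf e}$ be the semialgebraic set of matrices of this type.

**Choices of the competitor.** To specify $B\in\mathcal B_{\mathbf e}$, choose its $k-u$ special values and their spaces $W_\lambda$. A space of dimension $e$ has $e(a-e)$ parameters. These choices prescribe $B^\top$ on a subspace of dimension $a-u$, leaving $un$ parameters. Therefore

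$$\dim\mathcal B_{\mathbf e}\le k-u+\sum_{l:\,e_l\ge2}e_l(a-e_l)+un=k+uh+a^2-\sum_{l=1}^ke_l^2. \tag{14}$$

**Experts consistent with the competitor.** List the $a$ numbers $e_l-j$, for $1\le l\le k$ and $1\le j\le e_l$, in decreasing order as $v_1\ge\dots\ge v_a=0$. Define

$$D(r)=\sum_{j=1}^r(a-j-v_j).$$

**Lemma B.2.** *For $B\in\mathcal B_{\mathbf e}$, the set of $P\in\mathcal P_i$ with $APB^\top$ symmetric has dimension at most $\dim\mathcal P_i-D(r_i)$.*

*Proof.* Write $r=r_i$ and $P=ZZ^\top$ with $Z\in\mathbb R^{n\times r}$. Multiply $Z$ on the right by an orthogonal matrix that diagonalizes the $X$ of Lemma B.1. Then $P=\sum_jz_jz_j^\top$, where the $z_j$ are independent and $(B-\lambda_jA)z_j=0$ for real $\lambda_j$.

The union of $\ker(B-\lambda A)$ over nonspecial $\lambda$ has dimension at most $h+1$. It consists of a one-parameter family of $h$-dimensional spaces and finitely many $(h+1)$-dimensional spaces. Each column with a nonspecial value thus contributes at most $h+1$ parameters.

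Suppose that $s$ columns share a special value of multiplicity $e$. Their contribution to $P$ is a rank-$s$ positive-semidefinite matrix on a fixed space of dimension $h+e$. Such matrices have

$$s(h+e)-\binom s2=s(h+1)+\sum_{j=1}^s(e-j)$$

parameters. Terms with $j>e$ are negative and may be dropped for an upper bound. Over all special values, the remaining terms are at most $r$ entries of the nonnegative list $(v_j)$.

There are finitely many ways to allocate columns to special values. The set therefore has dimension at most $r(h+1)+\sum_{j\le r}v_j$. Subtracting this from $nr-\binom r2$ gives $D(r)$. □

By (14) and Lemma B.2,

$$\dim\{(B,\mathbf P):B\in\mathcal B_{\mathbf e}\cap\mathcal K(\mathbf P)\}\le\dim\mathcal P+\omega(\mathbf e), \tag{15}$$

where

$$\omega(\mathbf e)=k+uh+a^2-\sum_le_l^2-\sum_iD(r_i).$$

For $\mathbf 1=(1,\dots,1)$ all $v_j$ vanish, and $\omega(\mathbf 1)=an-\sum_id_i$.

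### B.3 No type exceeds the expected dimension

**Lemma B.3.** *If $c\ge a$, then $\omega(\mathbf e)\le\max\{1,\omega(\mathbf 1)\}=\nu$ for every partition $\mathbf e$ of $a$.*

*Proof.* Read the list in increasing order, as $v^{(t)}=v_{a-t}$ for $0\le t\le a-1$. It starts at zero, and each increment is zero or one. Let

$$\mathcal T=\{t\in\{1,\dots,a-1\}:v^{(t)}=v^{(t-1)}\}.$$

Zero occurs $k$ times in the list, so $\{1,\dots,k-1\}\subseteq\mathcal T$. Also $t-v^{(t)}$ counts the elements of $\mathcal T$ that are at most $t$. Summing over $t=a-r,\dots,a-1$ gives

$$D(r)=\sum_{t\in\mathcal T}\min(r,a-t).$$

From its definition, $D(a)=\binom a2-\sum_l\binom{e_l}2$, so $a^2-\sum_le_l^2=2D(a)$. Hence

$$\omega(\mathbf e)=k+uh-\sum_{t\in\mathcal T}\phi(a-t),\qquad\phi(x)=\sum_i\min(r_i,x)-2x. \tag{16}$$

The function $\phi$ is concave and takes integer values at integers. It satisfies $\phi(0)=0$ and

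$$\phi(a)=N-2a=h+c-a\ge h .$$

In particular, $\phi\ge0$ on $[0,a]$.

Put $g_t=h+1-\phi(a-t)$. If $\mathbf e\ne\mathbf 1$, then $u\le k-1$. Thus (16) gives

$$\omega(\mathbf e)\le1+\sum_{t=1}^{k-1}g_t\quad(\mathbf e\ne\mathbf 1),\qquad\omega(\mathbf 1)=1+h+\sum_{t=1}^{a-1}g_t. \tag{17}$$

Suppose that $g_t\le0$ and $1\le t'<t$. Since $\phi(a-t)\ge h+1$ and $\phi(a)\ge h$, concavity gives $\phi(a-t')>h$. By integrality, $g_{t'}\le0$.

The nonpositive terms of $(g_t)$ therefore precede the positive terms. Every partial sum is at most $\max\{0,\sum_{t=1}^{a-1}g_t\}$, and (17) finishes the proof. □

Suppose that $c\ge a$. There are finitely many types, so (15) and Lemma B.3 show that all pairs $(B,\mathbf P)$ with $B\in\mathcal K(\mathbf P)$ form a set of dimension at most $\dim\mathcal P+\nu$. The tuples with $\dim\mathcal K(\mathbf P)>\nu$ consequently form a set of dimension below $\dim\mathcal P$.

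Since $N-r_j\ge N-a\ge n$, the conditions $\sum_{i\ne j}P_i\succ0$, for all $j$, define a nonempty open subset of $\mathcal P$. We conclude that some $\mathbf P\in\mathcal P$ satisfies

$$\dim\mathcal K(\mathbf P)\le\nu,\qquad\sum_{i\ne j}P_i\succ0\ \text{ for every }j. \tag{18}$$

### B.4 Exchanging output rank and redundancy

The next step is a block version of the Gale transform (see Eisenbud & Popescu, 2000).

**Lemma B.4.** *If $c\ge\max_ir_i$, then some $\mathbf P\in\mathcal P$ has $\sum_iP_i\succ0$ and $\dim\mathcal K(\mathbf P)\le\nu$.*

*Proof.* By (18), we may assume $c<a$.

First consider any tuple in $\mathcal P$ with $\sum_iP_i\succ0$. Factor $P_i=Z_iZ_i^\top$ with $r_i$ columns, and put $Z=[Z_1,\dots,Z_K]$ and $Y=AZ$. Let the rows of $V\in\mathbb R^{c\times N}$ be a basis of $\ker Z$. The equation $BZ=YX$ has a solution $B$ exactly when $YXV^\top=0$, and that solution is unique. Lemma B.1 thus gives a linear isomorphism

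$$\mathcal K(\mathbf P)\cong\mathcal S(Y,V):=\{X=\operatorname{diag}(X_1,\dots,X_K):X_i=X_i^\top,\ YXV^\top=0\}.$$

Transposition shows that $\mathcal S(Y,V)=\mathcal S(V,Y)$.

Now consider the parameters $a'=c$ and $n'=N-a$, with the same $r_i$. They satisfy $r_i\le a'\le n'$ and $c'=a\ge a'$, and by (13) they have the same $\nu$. Choose an $a'\times n'$ matrix $A'$ of rank $a'$ and a tuple satisfying (18). Let $Z',Y',V'$ be its associated matrices.

The matrix $Y'$ has rank $c$, and $V'$ has rank $a$. Each block $V_j'\in\mathbb R^{a\times r_j}$ has rank $r_j$. Indeed, the other blocks of $Z'$ span $\mathbb R^{n'}$, so $\ker Z'$ projects onto all the coordinates of block $j$.

Let the rows of $Z\in\mathbb R^{n\times N}$ be a basis of $\ker Y'$. Since $\ker Z'\subseteq\ker Y'$, we have $V'=\widetilde AZ$ for an $a\times n$ matrix $\widetilde A$ of rank $a$. Changing the basis of $\ker Y'$ makes $\widetilde A=A$.

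The tuple $P_i=Z_iZ_i^\top$ now lies in $\mathcal P$, because $AZ_i=V_i'$ has rank $r_i$. Its sum is positive definite. Its associated matrices are $Y=V'$ and $V=Y'$. Hence

$$\dim\mathcal K(\mathbf P)=\dim\mathcal S(V',Y')=\dim\mathcal S(Y',V')\le\nu .\qquad\square$$

### B.5 Proof of Theorem 2(a)

Return to $A\in\mathbb R^{m\times n}$ and $\Delta_i=Ap_i(Z_iZ_i^\top)$.

**Lower bound.** Suppose that $\operatorname{col}B\subseteq\operatorname{col}A$. Then $\Delta_iB^\top-B\Delta_i^\top$ is a skew form supported on $\operatorname{col}A$. Its restriction to $\operatorname{col}A\cap(\operatorname{col}\Delta_i)^\perp$ vanishes, and this subspace has dimension at least $a-r_i$. Expert $i$ therefore imposes at most $\binom a2-\binom{a-r_i}2=d_i$ equations on such $B$. Since $A\in\mathcal K_A$, every input satisfies

$$\dim\mathcal K\ge\dim\mathcal K_A\ge\nu. \tag{19}$$

This bound does not use (4).

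**Upper bound.** Identify $\operatorname{col}A$ with $\mathbb R^a$, take the tuple $P_i^0$ from Lemma B.4, and put $\Delta_i^0=AP_i^0$. The row spaces of the $\Delta_i^0$ span $\mathbb R^n$. If $B$ satisfies their reciprocity equations and $w\perp\operatorname{col}A$, then

$$\Delta_i^0B^\top w=B(\Delta_i^0)^\top w=0\quad\text{for all }i,$$

so $B^\top w=0$. The solution space in all of $\mathbb R^{m\times n}$ thus has dimension at most $\nu$.

Factor $P_i^0=Z_i^0(Z_i^0)^\top$ with $\rho_i$ columns, padding with zeros if necessary. For small $t>0$ the inputs $tZ_i^0$ are admissible, and

$$\frac{p_i(t^2P_i^0)}{t^2p_i'(0)}\longrightarrow P_i^0\qquad(t\to0).$$

Rescaling a task vector does not change its equations. By lower semicontinuity of rank, the system (3) has rank at least $mn-\nu$ at these inputs for small $t$.

Some minor of order $mn-\nu$ is therefore a nonzero real-analytic function of the inputs. The admissible inputs form a connected open set, so this minor vanishes only on a null set. Together with (19), this proves (6). □

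### B.6 Proof of Theorem 2(b)

We first find, for every input, a matrix $B\in\mathcal K_A$ that is not a multiple of $A$. If (5) fails, use (19).

Otherwise (5) holds and (4) fails. Then $a\ge2$, because $a=1$ gives $d_i=0$ and $n\ge2$. Let $j$ maximize $r_j$, and choose $x\ne0$ with $\Delta_ix=0$ for all $i\ne j$. Put $y=\Delta_jx$ if this vector is nonzero, and otherwise take any nonzero $y\in\operatorname{col}A$. For $B=yx^\top$, every $\Delta_iB^\top$ equals $0$ or $yy^\top$. Thus $B\in\mathcal K_A$, and $B$ has rank one while $A$ does not.

By Lemma A.1, for small $t$ the optimum $A+tB$ produces the same checkpoints from second moments $H_i(t)\to H_i$ of rank at most $\rho_i$. Along a sequence $t\to0$, their factors can be chosen to converge to $Z_i$. To see this, take a convergent subsequence of arbitrary factors, and note that two $n\times\rho_i$ factors of $H_i$ differ by an orthogonal matrix. Every instance therefore has arbitrarily close instances with the same checkpoints and a nonproportional optimum.

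Consider the analytic manifold of instances $(A,Z_1,\dots,Z_K)$ with $\operatorname{rank}A=a$ and $\sum_iH_i\succ0$. The last condition removes only a null set. On this manifold, $\mathcal L(tM)=0$ means $tM=A$.

Off a closed null set, the analytic map from instances to checkpoints has locally constant rank. Countably many analytic charts then cover the remainder, with the fibers appearing as parallel connected slices. The rule returns one matrix $M$ on each slice. By the preceding paragraph, the optima on a slice are not all proportional. The condition $A\in\operatorname{span}\{M\}$ hence defines a proper analytic subset of the slice, which is null. Fubini's theorem completes the proof. □

## C Proof of the Dimension-Free Oracle Inequality

### C.1 A gap for random task cores

Put $\|B\|_S^2=\sum_i\|BQ_i\|_F^2$, and let $\Pi_i$ be the orthogonal projector onto $AS_i$.

**Lemma C.1.** *Under (11), with probability at least $1-\delta$, $\|\cdot\|_S$ is a norm and*

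$$\sum_i\|(I-\Pi_i)BQ_i\|_F^2\ge\tfrac12\|B\|_S^2\qquad\text{whenever }\langle A,B\rangle=0.$$

We use two published Gaussian estimates. Below, $C_1,C_2,\dots$ are absolute constants.

First, let $F$ be fixed and let $G$ be standard Gaussian with $k$ columns. With probability at least $1-2e^{-u^2}$,

$$\sup_{\|x\|_2=1}\big|\|FGx\|_2-\|F\|_F\big|\le C_1\|F\|_2(\sqrt k+u). \tag{20}$$

This is the two-sided Chevet–Gordon inequality combined with Gaussian concentration (Gordon, 1985; Vershynin, 2018, Chapter 11).

Second, for i.i.d. $r\times r$ matrices $G_j$ with independent standard complex Gaussian entries, fixed matrices $b_j$, and even $q\ge2$,

$$\mathbb E\operatorname{tr}\Big|\sum_jG_j\otimes b_j\Big|^q\le\mathbb E\operatorname{tr}|G_1|^q\,\max\Big\{\operatorname{tr}\Big(\sum_jb_j^*b_j\Big)^{q/2},\ \operatorname{tr}\Big(\sum_jb_jb_j^*\Big)^{q/2}\Big\}.$$

This is Theorem 4.4 of Pisier (2014), building on Haagerup & Thorbjørnsen (1999). Rectangular $b_j$ are handled by zero padding. Real Gaussians are handled by conditioning on real parts and applying Jensen's inequality. Thus, for real standard $G_j$ and real $b_j$ with at most $D$ rows and columns,

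$$\Big(\mathbb E\Big\|\sum_jG_j\otimes b_j\Big\|_2^q\Big)^{1/q}\le C_2(rD)^{1/q}\sqrt{r+q}\ \max\Big\{\Big\|\sum_jb_j^\top b_j\Big\|_2,\Big\|\sum_jb_jb_j^\top\Big\|_2\Big\}^{1/2}. \tag{21}$$

*Proof of Lemma C.1.* Normalize $\|A\|_F=1$, and write $s=\|A\|_2$ and $N=Kr$. Condition (11) gives

$$s^2(r+\ell)\le\frac1C,\qquad(r+\ell)\frac nr\le\frac NC,\qquad n\ge s^{-2}\ge C(r+\ell). \tag{22}$$

Realize $S_i=\operatorname{col}Z_i$ with independent standard Gaussian $Z_i\in\mathbb R^{n\times r}$, and put $Z=[Z_1,\dots,Z_K]$.

**Reduction to a Gaussian operator.** Apply (20) with $u=2\sqrt\ell$ and take a union bound. For large $C$, with probability at least $1-\delta/2$,

$$\tfrac12\sqrt n\le\sigma_{\min}(Z_i)\le\|Z_i\|_2\le2\sqrt n,\qquad\sigma_{\min}(AZ_i)\ge\tfrac12,\qquad ZZ^\top\succeq\tfrac N4I$$

for all $i$. On this event, every $B$ satisfies

$$\|B\|_S^2\ge\frac N{16n}\|B\|_F^2,\qquad\|\Pi_iBQ_i\|_F^2\le\frac{16}n\|Z_i^\top A^\top BZ_i\|_F^2. \tag{23}$$

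Define a linear map between Frobenius spaces by

$$\mathcal W(Z',Z):B\mapsto\big((Z_i')^\top A^\top BZ_i\big)_{i\le K}.$$

Let $\|\cdot\|_\perp$ denote its operator norm on $\{B:\langle A,B\rangle=0\}$. By (23), it suffices to prove that $\|\mathcal W(Z,Z)\|_\perp^2\le N/512$ with probability at least $1-\delta/2$.

The map and the constraint depend only on the projection of $B$ onto $\operatorname{col}A$, so we may assume $m\le n$. Fix an even $q\in[\ell,\ell+2]$.

**Decoupling.** We have $\mathbb E[Z_i^\top A^\top BZ_i]=\langle A,B\rangle I_r$, so the restricted map is centered. Let $Z'$ be an independent copy of $Z$. By Jensen's inequality,

$$\mathbb E\|\mathcal W(Z,Z)\|_\perp^q\le\mathbb E\|\mathcal W(Z,Z)-\mathcal W(Z',Z')\|_\perp^q .$$

Replacing $(Z,Z')$ by $\big((Z+Z')/\sqrt2,\,(Z-Z')/\sqrt2\big)$ preserves the distribution. It turns the difference into $\mathcal W(Z,Z')+\mathcal W(Z',Z)$. Therefore

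$$\big(\mathbb E\|\mathcal W(Z,Z)\|_\perp^q\big)^{1/q}\le2\big(\mathbb E\|\mathcal W(Z',Z)\|_2^q\big)^{1/q}. \tag{24}$$

**The decoupled norm.** Condition on $Y_i=AZ_i'$, and put $L=\lceil n/r\rceil$. Extend $Z_i$ to $Lr$ rows with independent Gaussians, and allow $B$ to have $Lr$ columns. This can only increase the norm.

Split $Z_i$ into square blocks $G_{il}$ and write $B=[B_1,\dots,B_L]$. The $i$th output is $\sum_lY_i^\top B_lG_{il}$. After vectorization, the map is

$$\sum_{i,l}G_{il}^\top\otimes b_{il},\qquad b_{il}=E_{il}\otimes Y_i^\top,$$

where the $E_{il}$ are the $K\times L$ matrix units. These coefficients satisfy

$$\Big\|\sum_{i,l}b_{il}^\top b_{il}\Big\|_2=\|AZ'\|_2^2,\qquad\Big\|\sum_{i,l}b_{il}b_{il}^\top\Big\|_2=L\max_i\|Y_i\|_2^2 .$$

Here $D=\max(Kr,Lm)$, so $rD\le2Kn^2\le e^{3q}$. Integrating (20) and using (22) gives

$$\big(\mathbb E\|AZ'\|_2^q\big)^{1/q}\le C_3(1+s\sqrt N),\qquad\Big(\mathbb E\max_i\|Y_i\|_2^q\Big)^{1/q}\le C_3K^{1/q}\le eC_3 .$$

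Apply (21) conditionally, average over $Z'$, and use (24) and (22):

$$\big(\mathbb E\|\mathcal W(Z,Z)\|_\perp^q\big)^{2/q}\le C_4(r+\ell)\Big(s^2N+\frac nr\Big)\le\frac{2C_4N}C .$$

By Markov's inequality, $\|\mathcal W(Z,Z)\|_\perp^2\le2e^2C_4N/C$ except with probability at most $e^{-q}\le\delta/2$. Taking $C$ large finishes the proof. □

### C.2 Proof of Theorem 3

Work on the event of Lemma C.1, which depends only on $A$ and the subspaces. Fix a $\kappa$-conditioned instance and put

$$\varepsilon^2=\sum_i\|(A-A_i)Q_i\|_F^2\le\kappa\,\mathcal L(A).$$

The feasible point $(A,X^\star)$ has value $\varepsilon^2$ in (10), so a minimizer $(\widehat M,\widehat X)$ has value at most $\varepsilon^2$.

The matrices $T_i=(X_i^\star)^{-1}\widehat X_i$ have singular values in $[1/\kappa,\kappa]$, and $\Delta_iQ_i\widehat X_i=A_iQ_iT_i$. The triangle inequality gives

$$\Big(\sum_i\|\widehat MQ_i-AQ_iT_i\|_F^2\Big)^{1/2}\le(1+\kappa)\varepsilon. \tag{25}$$

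Write $\widehat M=\alpha A+B$ with $\langle A,B\rangle=0$. The projector $I-\Pi_i$ annihilates $AQ_i$. Lemma C.1 and (25) therefore imply

$$\|\widehat M-\alpha A\|_S\le\sqrt2(1+\kappa)\varepsilon,\qquad\|\widehat M\|_S\ge\frac{\|A\|_S}\kappa-(1+\kappa)\varepsilon .$$

If $\|A\|_S\le2\kappa(1+\kappa)\varepsilon$, take $t=0$. Otherwise $\|\widehat M\|_S\ge\|A\|_S/(2\kappa)>0$. Let $\psi$ be the angle between $A$ and $\widehat M$ in the inner product of $\|\cdot\|_S$. Then

$$\min_t\|t\widehat M-A\|_S=\|A\|_S\sin\psi\le\|A\|_S\frac{\|\widehat M-\alpha A\|_S}{\|\widehat M\|_S}\le2\sqrt2\,\kappa(1+\kappa)\varepsilon .$$

In both cases some $t$ has $\|t\widehat M-A\|_S\le6\kappa^2\varepsilon$. Since $H_i\preceq Q_iQ_i^\top$,

$$\mathcal L(t\widehat M)^{1/2}\le\mathcal L(A)^{1/2}+6\kappa^2\varepsilon\le7\kappa^{5/2}\mathcal L(A)^{1/2}.$$

Squaring gives (12). □

### C.3 Minibatch training

Suppose that task $i$ has noiseless labels $(W_0+A_i)x$, that its inputs span $S_i$, and that $A_i$ is injective on $S_i$. For any sequence of minibatches with second moments $H_{i,t}$, SGD gives

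$$\Delta_i=A_iQ_i(I-R_i)Q_i^\top,\qquad R_i=\prod_t\big(I-\eta_{i,t}Q_i^\top H_{i,t}Q_i\big),$$

with the factors in time order.

If $\|R_i\|_2\le1-\vartheta$ for some $\vartheta>0$, then $X_i^\star=(I-R_i)^{-1}$ has norm at most $1/\vartheta$. It also satisfies

$$X_i^\star+(X_i^\star)^\top-I=(X_i^\star)^\top(I-R_i^\top R_i)X_i^\star\succeq0 .$$

It therefore lies in the compact convex set

$$\mathcal X=\{X:X+X^\top\succeq I,\ \|X\|_2\le1/\vartheta\},$$

whose members have singular values in $[1/2,1/\vartheta]$. Conditions 2 and 3 of Section 4.3 hold for every $\kappa\ge2/\vartheta$.
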